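\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\qed}{\hfill $\Box$}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\Large\bf The Price of the $\ell_1$ Penalty in Sparse Nonnegative\\ Tucker Decomposition and Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse nonnegative Tucker decomposition is usually computed with $\ell_1$ penalties, whereas its known error bounds concern the $\ell_0$ penalty. Zhang and Ng asked what becomes of their bound when $\ell_0$ is replaced by $\ell_1$. In this paper, we show that the replacement has a polynomial cost, and we determine this cost up to logarithmic factors. Consider $m$ noisy entries of a tensor of order $d\geq3$, side $n$ and Tucker rank $r\leq n^{1/d}$, with at most $s$ nonzero entries in each factor matrix, $s\geq n$. The $\ell_0$ estimator has mean squared error $s/m$. For the $\ell_1$ estimator, $s^d/n^{d-1}$ observations are sufficient, and they are necessary when the rank is large. For $m\geq rn$, its worst-case error under the best tuning is
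\[
\frac{rn}{m}\min\Big\{1,\ \frac sn\Big(\frac{m}{r^2n}\Big)^{1/d}\Big\}.
\]
Hence the penalty gives no worst-case benefit in this range once a typical factor row has $r^{1/d}$ nonzero entries. The upper bounds cover Gaussian, Laplace and Poisson observations and need no conditioning assumption. The lower bounds hold at a single tensor for all values of the regularization parameter at once. Finally, we show that normalizing each factor column to have largest entry one restores the sample size $s$.
\end{abstract}

\section{Introduction}

Images, videos, spectra and count data are naturally stored as nonnegative tensors. Nonnegative Tucker decomposition (NTD) writes such a tensor as a small nonnegative core multiplied by a nonnegative factor matrix in each mode \cite{KC}. Like nonnegative matrix factorization \cite{LS}, it describes the data as a sum of parts. Sparse factor matrices make the parts easier to interpret. They also reduce the number of parameters, so fewer observed entries should be needed for recovery.

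On the computational side, sparsity is usually promoted by the $\ell_1$ norm. Hoyer \cite{Hoyer} used it for matrices, and M{\o}rup et al.\ \cite{Morup}, Liu et al.\ \cite{Liu} and Xu \cite{Xu} developed $\ell_1$ based algorithms for tensors. This penalty is linear on nonnegative matrices, so the least squares subproblem for each factor stays convex. These papers do not bound the recovery error.

On the statistical side, the theory has been built for the $\ell_0$ norm. Soni et al.\ \cite{Soni} analyzed noisy matrix completion with a sparse factor, and Sambasivan and Haupt \cite{SH} proved minimax lower bounds. Related bounds are known for CP decomposition \cite{Jain,Chen} and for the tensor-tensor product \cite{ZNt}. The closest work is that of Zhang and Ng \cite{ZN}. For a $d$th-order tensor with side $n$, Tucker rank $(r,\ldots,r)$ and at most $s$ nonzero entries per factor, their $\ell_0$ penalized estimator attains mean squared error of order $(r^d+s)\log(n)/m$ from $m$ entries. They posed the analysis of the corresponding $\ell_1$ model as an open problem.

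Results on other models do not settle this problem. The Lasso with a fixed ill-conditioned design can be limited to the slow rate $m^{-1/2}$ \cite{DHL,ZWJ}, but in NTD the design of each factor is learned together with that factor. Sums of norms can be suboptimal for simultaneously structured objects \cite{Oymak,Mu}, but those results concern convex programs in the matrix or tensor itself. Generalization bounds for dictionary learning \cite{Grib} assume fully observed columns. Cohen and Leplat \cite{CL} observed that scale invariance turns a sum of homogeneous penalties into a power of their product. This effect is central below, where we determine its statistical consequences.

In this paper, we analyze the $\ell_1$ version of the model in \cite{ZN}, with upper and lower bounds for its global minimizers. The results are summarized in Table \ref{tab}.

\begin{table}[htbp]\small
\centering
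\caption{Error bounds for sparse NTD and completion when $r^d\leq n\leq s$, up to logarithmic factors. The bound in the third row is written for $m\geq rn$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|c|}\hline
Penalty & Sufficient $m$ & Error bound & Source\\ \hline\hline
$\ell_0$ & $s$ & $s/m$ & \cite{ZN}\\ \hline
none & $rn$ & $rn/m$ & Theorem \ref{thm:upper}\\ \hline
$\ell_1$ & $s^d/n^{d-1}$ & $\frac{rn}{m}\min\{1,\frac sn(\frac{m}{r^2n})^{1/d}\}$ & Theorems \ref{thm:upper}, \ref{thm:lower}, \ref{thm:sample}\\ \hline
$\ell_1$, normalized columns & $s$ & $\sqrt{s/m}$ & Theorems \ref{thm:norm}, \ref{thm:normlow}\\ \hline
capped $\ell_1$, normalized columns & $s$ & $s/m$ & Theorem \ref{thm:norm}\\ \hline
\end{tabular}
\end{table}

Our contributions are the following.

(1) We prove an error bound for the $\ell_1$ model under general noise, with no discretization and no incoherence or restricted eigenvalue condition. It depends on the product of the $\ell_1$ norms of the factors, whereas the $\ell_0$ bound depends on the sum of their sparsities.

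(2) We show that the bound is sharp up to logarithmic factors for $m\geq rn$, and that the sample size $s^d/n^{d-1}$ is necessary when the rank is large. No rule for choosing the regularization parameter avoids these lower bounds, even one that knows the true tensor.

(3) We show that a change of normalization restores the sample size $s$. The resulting rate $\sqrt{s/m}$ cannot be improved in general, and capping the penalty gives the rate $s/m$.

Section \ref{sec:pre} fixes the notation and the noise assumptions, and Section \ref{sec:model} states the model. Upper and lower bounds are given in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:norm} treats the normalized model, and Section \ref{sec:con} lists what remains open. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The order $d\geq3$ is fixed and $n$ is sufficiently large. We assume $r\leq n$, $n\leq s\leq rn$ and $n\leq m\leq n^d$, and we write
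\[
L=\log n,\qquad N=m/n,\qquad \kappa=s/n,\qquad p=m/n^d .
\]
Thus $N$ is the expected number of observations in a slice, and $\kappa$ bounds the average number of nonzero entries in a factor row. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d$ and on the noise constant $\gamma$ below.

Entries of a tensor $\Z\in\mathbb{R}^{n\times\cdots\times n}$ are indexed by $e=(e_1,\ldots,e_d)\in[n]^d$, and $\avg(\Z)$ is their average. We put
\[
\|\Z\|^2=\frac{\|\Z\|_F^2}{n^d},\qquad \langle\Z,\Z'\rangle_\Omega=\sum_{e\in\Omega}\Z_e\Z'_e,\qquad \|\Z\|_\Omega^2=\langle\Z,\Z\rangle_\Omega .
\]
A scalar also denotes the constant tensor with that value, and $\circ$ is the entrywise product. For a matrix $A$, $\|A\|_0$ is the number of nonzero entries and $\|A\|_1$ is the sum of the absolute values of the entries.

\subsection{Multilinear Operators}

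For a core $\cC\in\mathbb{R}^{r\times\cdots\times r}$ and factors $A_i\in\mathbb{R}^{n\times r}$, the tensor $\Z=\cC\times_1A_1\cdots\times_dA_d$ has entries
\[
\Z_e=\sum_{l\in[r]^d}\cC_l\prod_{i=1}^d(A_i)_{e_il_i}.
\]
To such a decomposition we attach the numbers $\kappa_i=\|A_i\|_1/n$ and $\Pi=\kappa_1\cdots\kappa_d$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{amgm}
\sum_{i=1}^d\|A_i\|_1\geq dn\,\Pi^{1/d}.
\end{equation}

\subsection{Kullback-Leibler Divergence and Noise Assumptions}

An entry with value $x\in[0,1]$ produces an observation with density or mass function $p_x$. Let $K(p_x\|p_{x'})$ be the Kullback-Leibler divergence. We assume that there are a constant $\gamma>0$ and a function $\Lambda\geq0$ such that, for all $x,x'\in[0,1]$,
\begin{equation}\label{noise}
K(p_x\|p_{x'})\geq\frac{(x-x')^2}{\gamma},\qquad
\Big|\log\frac{p_x(y)}{p_{x'}(y)}\Big|\leq\Lambda(y)|x-x'|,\qquad
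\E_{p_x}\exp\Big(\frac{\Lambda(y)}{\gamma}\Big)\leq2 .
\end{equation}
This holds for additive Gaussian noise of variance $\sigma^2$, with $\Lambda(y)=(|y|+1)/\sigma^2$, and for additive Laplace noise, with constant $\Lambda$. It also holds for Poisson observations of mean $\varrho+x$, where $\varrho>0$, with $\Lambda(y)=1+y/\varrho$.

\section{Sparse NTD and Completion With the $\ell_1$ Penalty}\label{sec:model}

Let $\mathfrak{D}$ be the set of decompositions $(\cC,A_1,\ldots,A_d)$ for which all entries of $\cC$, of the $A_i$ and of $\Z=\cC\times_1A_1\cdots\times_dA_d$ lie in $[0,1]$. We call these decompositions feasible. Let $\mathfrak{L}(s)$ be the set of tensors with entries at most $1/2$ that have a feasible decomposition with $\|A_i\|_0\leq s$ for all $i$. This is the setting of \cite{ZN} with equal dimensions and unit amplitude bounds.

The unknown tensor is $\X^*\in\mathfrak{L}(s)$. Each index belongs to $\Omega$ independently with probability $p$, and the observations $\Y_e\sim p_{\X^*_e}$, $e\in\Omega$, are independent given $\Omega$. We study the model
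\begin{equation}\label{model}
\min_{(\cC,A_1,\ldots,A_d)\in\mathfrak{D}}\Big\{-\sum_{e\in\Omega}\log p_{\Z_e}(\Y_e)+\lambda\sum_{i=1}^d\|A_i\|_1\Big\},\qquad\lambda\geq0 .
\end{equation}
The minimum is attained because $\mathfrak{D}$ is compact. We write $\X^\lambda$ for the tensor of any global minimizer.

\begin{remark}
Model (\ref{model}) is the continuous model of \cite[Section 6]{ZN} with $\ell_1$ in place of $\ell_0$. We use one regularization parameter for all modes, as is done in Theorems 4.2--4.4 and in the experiments of \cite{ZN}.
\end{remark}

\begin{remark}\label{rem:dup}
Suppose that some columns are unused. One may repeat each used column of $A_2$ a total of $g$ times, repeat the corresponding slices of the core, and divide $A_1$ by $g$. The tensor is unchanged and the decomposition stays feasible. In this way $\ell_1$ norm moves between modes while $\Pi$ is preserved, in spite of the box constraints. The $\ell_0$ penalty can never be lowered by this operation.
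\end{remark}

\section{Error Bounds}\label{sec:upper}

The relevant level of regularization is
\begin{equation}\label{lambda0}
\lambda_0=N^{1/d}\min\{r,N\}^{1-2/d}.
\end{equation}

\begin{theorem}\label{thm:upper}
Assume (\ref{noise}) and let $\X^*\in\mathfrak{L}(s)$. There is a constant $C$ such that, with probability at least $1-n^{-d}$, every minimizer of (\ref{model}) satisfies
\[
\|\X^\lambda-\X^*\|^2\leq C\,\frac{L^3(r^d+rn)+\lambda s}{m}\qquad\text{for all }\lambda\geq0,
\]
and
\[
\|\X^\lambda-\X^*\|^2\leq C\,\frac{L^3r^d+\lambda s}{m}\qquad\text{for all }\lambda\geq CL^3\lambda_0 .
\]
\end{theorem}

The error is at most one, so the same bounds hold in expectation. Suppose that $r^d\leq n$, so that the factors account for most of the parameters. The better of the choices $\lambda=0$ and $\lambda=CL^3\lambda_0$ then has error $O(L^3\Psi)$, where
\begin{equation}\label{Psi}
\Psi=\min\Big\{\frac{rn}{m},\frac{\lambda_0s}{m}\Big\}.
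\end{equation}
Two forms of this rate are useful:
\begin{equation}\label{forms}
\Psi=\frac rN\min\Big\{1,\ \kappa\Big(\frac{N}{r^2}\Big)^{1/d}\Big\}\quad\text{if }m\geq rn,
\qquad
\Psi\leq\Big(\frac{s^d}{n^{d-1}m}\Big)^{1/d}\quad\text{for all }m.
\end{equation}

\begin{remark}
The proof shows that, apart from the cost $r^d+n$ and logarithmic factors, a decomposition can gain at most $\min\{\sqrt{mn\Pi},rn,m\}$ in log-likelihood by fitting noise. By (\ref{amgm}) and Remark \ref{rem:dup}, the penalty may grow only like $\Pi^{1/d}$. For $d\geq3$ this is slower than $\sqrt\Pi$, so $\lambda$ must be calibrated at the largest relevant value of $\Pi$. This gives (\ref{lambda0}). For $d=2$ the same formula would give the usual Lasso level $\sqrt N$.
\end{remark}

\begin{remark}
The proof uses random rounding in the spirit of Maurey's method \cite{Pisier}; see \cite{BK} for a related argument for deep networks. Nonnegativity enters through (\ref{var}) below, which makes the variance of a rounded tensor entry proportional to the entry itself.
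\end{remark}

\section{Lower Bounds}\label{sec:lower}

The bounds in this section concern the estimator (\ref{model}). They cannot follow from a minimax argument on $\mathfrak{L}(s)$, because the $\ell_0$ estimator does better on that class. We first show that $\Psi$ is the correct rate.

\begin{theorem}\label{thm:lower}
There is a constant $C$ with the following property. Let the noise be additive standard Gaussian, and suppose that $L^C\leq r\leq n^{1/d}$ and $m\geq rn$. Then there exists $\X^*\in\mathfrak{L}(s)$ such that, with probability at least $1-C/n$, for every $\lambda\geq0$ and every minimizer of (\ref{model}),
\[
\|\X^\lambda-\X^*\|^2\geq \Psi/L^{C}.
\]
\end{theorem}

The condition $r\geq L^C$ only excludes ranks for which $s/m$ and $rn/m$ already agree up to logarithmic factors. The event in the theorem does not depend on $\lambda$, so the bound applies to any data-dependent choice of $\lambda$.

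\begin{remark}
Compared with no penalty, the $\ell_0$ penalty improves the error bound by the factor $r/\kappa$. By Theorems \ref{thm:upper} and \ref{thm:lower}, the improvement from the $\ell_1$ penalty is only $\max\{1,(r^2/N)^{1/d}/\kappa\}$ when $m\geq rn$. It is therefore at most logarithmic if $\kappa\geq r^{1/d}$ or if $m\geq r^2n$. Taking $m=rn$ and $s=n$ shows that the exponent $1/d$ in the second part of (\ref{forms}) cannot be improved.
\end{remark}

Next we consider large ranks, for which $m$ is much smaller than $rn$. By (\ref{forms}), about $s^d/n^{d-1}=n\kappa^d$ observations are sufficient. They are also necessary.

\begin{theorem}\label{thm:sample}
Suppose that $\kappa^{2d+1}\leq r\leq n^{1/d}$ and $m\leq n\kappa^d/L^{d+5}$. There exists $\X^*\in\mathfrak{L}(s)$ such that the following holds with probability at least $1-1/n$ over $\Omega$. For every likelihood satisfying (\ref{noise}), all values of the observations, every $\lambda>0$ and every minimizer of (\ref{model}),
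\[
\|\X^\lambda-\X^*\|^2\geq L^{-(2d+7)} .
\]
\end{theorem}

In particular, the failure occurs for least squares on noiseless data. At the largest sample size allowed by the theorem, the $\ell_0$ estimator has error $\kappa^{1-d}$ up to logarithmic factors. This is polynomially small when $\kappa$ is a power of $n$.

\begin{remark}
Both theorems use a tensor with $k$ nonzero entries in each factor row and a sparse random core. Lemma \ref{lem:hard} shows that every feasible decomposition of every nearby tensor has $\Pi$ of order at least $k^d$, up to the amplitude and logarithmic factors. The same value of $\Pi$ can instead be spent on about $k^d$ free coefficients in each row of a single factor, and these coefficients can fit the noise.
\end{remark}

\section{The Model With Normalized Factors}\label{sec:norm}

The exchange in Remark \ref{rem:dup} requires shrinking the columns of a factor. We now forbid this. Let $\mathfrak{D}^\circ$ be the compact set of feasible decompositions in which every column of every $A_i$ has largest entry exactly one. Consider
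\begin{equation}\label{modeln}
\min_{(\cC,A_1,\ldots,A_d)\in\mathfrak{D}^\circ}\Big\{-\sum_{e\in\Omega}\log p_{\Z_e}(\Y_e)+\lambda\sum_{i,x,l}\varphi\big((A_i)_{xl}\big)\Big\}.
\end{equation}

\begin{theorem}\label{thm:norm}
Assume (\ref{noise}) and let $\X^*\in\mathfrak{L}(s)$. Let $\delta\in[1/m,1]$, and let $\varphi$ be continuous and nondecreasing on $[0,1]$ with $\varphi(0)=0$ and $\varphi(t)\geq\min\{1,t/\delta\}$. There are constants $C',C$ such that, for $\lambda=C'L^3$ and with probability at least $1-n^{-d}$, the tensor $\widehat\X$ of every minimizer of (\ref{modeln}) satisfies
\[
\|\widehat\X-\X^*\|^2\leq CL^3\Big(\frac{r^d+\varphi(1)s}{m}+\delta\Big).
\]
\end{theorem}

For $m\geq s$, the choice $\varphi(t)=t/\delta$ with $\delta=\sqrt{s/m}$ is an $\ell_1$ penalty and gives the error $O(L^3(r^d/m+\sqrt{s/m}))$. Thus about $r^d+s$ observations are sufficient, as for the $\ell_0$ penalty. The capped penalty $\varphi(t)=\min\{1,mt\}$ gives $O(L^3(r^d+s)/m)$ without knowledge of $s$. If the cap is omitted, the square root cannot be removed.

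\begin{theorem}\label{thm:normlow}
There is a constant $C$ with the following property. Let the noise be additive standard Gaussian and let $\varphi(t)=t$. Suppose that $s=n$, $L^C\leq r\leq n^{1/d}$ and $r^2n\leq m\leq n^2/L^C$. Then there exists $\X^*\in\mathfrak{L}(s)$ such that, with probability at least $1-C/n$, for every $\lambda\geq0$ and every minimizer of (\ref{modeln}),
\[
\|\widehat\X-\X^*\|^2\geq\frac{rn}{mL^C}.
\]
For $m=r^2n$ the right-hand side equals $\sqrt{s/m}/L^C$.
\end{theorem}

\begin{remark}
As an example, take $d=3$, $s=n$,  $r\approx n^{1/3}$ and $m=rn$. Up to logarithmic factors, the worst-case error of (\ref{model}) under the best tuning is $n^{-1/9}$. The normalized $\ell_1$ model attains $n^{-1/6}$, and the $\ell_0$ and capped models attain $n^{-1/3}$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:con}

In this paper, we have answered the question of Zhang and Ng on the $\ell_1$ version of sparse NTD and completion. The $\ell_1$ penalty multiplies the row sparsities of the modes, where the $\ell_0$ penalty adds them. This raises the sample size from $s$ to $s^d/n^{d-1}$ at large ranks, and it leads to the sharp rate (\ref{Psi}) for $m\geq rn$. Normalizing the factor columns removes the loss in sample size.

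Some questions remain. For $m$ much smaller than $rn$, we have determined the sample size when $r\geq\kappa^{2d+1}$, but we have not proved that $\Psi$ is the exact rate. Our lower bounds do not cover very unequal parameters for different modes, or an additional penalty on the core as in \cite{Xu}. As in \cite{ZN}, all results concern global minimizers, and we make no claim about the cost of computing them.

\section*{Appendix A. Proof of Theorem \ref{thm:upper}}

Throughout the appendices we write
\[
\Delta=\Z-\X^*,\qquad G(\Z)=\sum_{e\in\Omega}\log\frac{p_{\Z_e}(\Y_e)}{p_{\X_e^*}(\Y_e)} .
\]
For fixed numbers $f_e\in[0,1]$, the inequality $\exp(f_e)-1\leq2f_e$ gives
\begin{equation}\label{chernoff}
\E\exp\Big(\sum_{e\in\Omega}f_e-2p\sum_ef_e\Big)\leq1 .
\end{equation}

Let $\Z=\cK\times_1F_1\cdots\times_dF_d$ with $\cK$ and $F_i\in\mathbb{R}^{n\times r}$ nonnegative. Round the entries of the $F_i$ independently to neighbouring integers, preserving their means. Call the results $\widetilde F_i$ and $\widetilde\Z$, so that $\E\widetilde\Z=\Z$. A rounded entry with mean $t$ has variance at most $t$ and is nonzero with probability $\min\{1,t\}$. For nonempty $I\subseteq[d]$ and $l_I\in[r]^I$, put
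\[
H_{e,l_I}=\sum_{(l_j)_{j\notin I}}\cK_l\prod_{j\notin I}(F_j)_{e_jl_j}.
\]
Expand $\widetilde\Z_e$ in the centered rounding errors. Distinct products of these errors are orthogonal. Since all terms of $\Z_e$ are nonnegative,
\begin{equation}\label{var}
\Var(\widetilde\Z_e)\leq\sum_{I\neq\emptyset}\sum_{l_I}H_{e,l_I}^2\prod_{i\in I}(F_i)_{e_il_i}\leq\Z_e\sum_{I\neq\emptyset}\max_{l_I}H_{e,l_I}.
\end{equation}

Let $n_0=n^{2d^2}$, and let $\mathfrak{W}$ be the family of tensors
\[
\cW_e=\omega\Big(\prod_{i=1}^d(\alpha_i(e_i)+1)-\prod_{i=1}^d\alpha_i(e_i)\Big),
\]
where $\omega\in[1/n_0,n_0]$ is a power of two and $\alpha_i:[n]\to\{0,1,\ldots,n_0\}$. This family contains the constant tensors $\omega$, and $\log|\mathfrak{W}|\leq CnL$.

For $T\geq r^d+n$, let $\mathfrak{F}_T$ be the set of tensors $\Z$ with entries in $[0,1]$ that have a representation as above, with all entries of $\cK$ and $F_i$ at most $n_0$, such that for some $\cW\in\mathfrak{W}$,
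\[
\sum_{i,x,l}\min\{1,(F_i)_{xl}\}\leq T,\qquad \Var(\widetilde\Z_e)\leq\cW_e\ \text{ for all }e,\qquad m\avg(\cW)\leq T .
\]

\begin{lemma}\label{lem:member}
The tensor of any decomposition in $\mathfrak{D}$ belongs to $\mathfrak{F}_T$ for
\[
T=C\big(r^d+n+\min\{\sqrt{mn\Pi},\,rn\}\big).
\]
For $\delta\in[1/m,1]$, the tensor of any decomposition in $\mathfrak{D}^\circ$ belongs to $\mathfrak{F}_T$ for
\[
T=C\Big(r^d+n+m\delta+\sum_{i,x,l}\min\{1,(A_i)_{xl}/\delta\}\Big).
\]
\end{lemma}

\noindent{\bf Proof.} We may assume $\Z\neq0$, so that all $\kappa_i>0$. Put
\[
\Pi'=\max\{\Pi,1/N\},\qquad \eta=(N\Pi')^{-1/2}\in[n^{-d},1],\qquad F_i=\frac{A_i}{\eta\kappa_i},\qquad \cK=\eta^d\Pi\,\cC .
\]
The entries of the $F_i$ sum to $dn/\eta=d\sqrt{mn\Pi'}$. Let $\alpha_i(x)$ be the sum of row $x$ of $F_i$, rounded up. Its average over $x$ is at most $1/\eta+1$. Take a power of two $\omega\in[\eta^d\Pi',2\eta^d\Pi']$. Then $H_{e,l_I}\leq\omega\prod_{j\notin I}\alpha_j(e_j)$, so (\ref{var}) gives $\Var(\widetilde\Z_e)\leq\cW_e$. The tensor $\cW$ is a multilinear polynomial in the $\alpha_i(e_i)$ with nonnegative coefficients and degree $d-1$. Hence
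\[
m\avg(\cW)\leq Cm\omega\eta^{1-d}\leq Cm\eta\Pi'=C\sqrt{mn\Pi'}\leq C(n+\sqrt{mn\Pi}).
\]

For the other two bounds take $F_i=A_i/\delta$ and $\cK=\delta^d\cC$. In $\mathfrak{D}$ we use $\delta=n^{-2d}$. Then $H_{e,l_I}\leq\delta r^d\leq1/m$, and the factors have $drn$ entries in total. This gives the bound with $rn$.

In $\mathfrak{D}^\circ$, fix $e$ and $l_I$. For each $i\in I$, replace $e_i$ by a row in which column $l_i$ of $A_i$ equals one, and call the new index $e'$. By nonnegativity, $H_{e,l_I}\leq\delta^{|I|}\Z_{e'}\leq\delta$. Thus (\ref{var}) allows a constant tensor $\cW\leq2^{d+1}\delta$. \qed

\begin{lemma}\label{lem:dev}
With probability at least $1-n^{-d-1}$, for all $T\in[r^d+n,n_0]$ and all $\Z\in\mathfrak{F}_T$,
\[
G(\Z)+\frac{m}{2\gamma}\|\Delta\|^2\leq CL^3T .
\]
\end{lemma}

\noindent{\bf Proof.} \emph{Step 1.} Let $\varepsilon_e$ be independent random signs. We show that, with probability at least $1-2\exp(-n)$, for all $T$ and all $\Z\in\mathfrak{F}_T$,
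\begin{equation}\label{linear}
|\langle\varepsilon,\Delta\rangle_\Omega|\leq C\sqrt{LT}\,\|\Delta\|_\Omega+CLT .
\end{equation}
By (\ref{chernoff}) and a union bound, with probability at least $1-\exp(-n)$,
\begin{equation}\label{Wbound}
\sum_{e\in\Omega}\min\{1,\cW_e\}\leq2m\avg(\cW)+CnL\qquad\text{for all }\cW\in\mathfrak{W}.
\end{equation}
Put $\Omega_\cW=\{e\in\Omega:\cW_e\leq1\}$. Take a grid of mesh $n^{-C}$ for the entries of $\cK$, so fine that moving $\cK$ to the grid changes $\widetilde\Z$ by at most one in $\ell_1$ norm. Call the resulting tensor $\Z'$. The number of pairs $(\cW,\Z')$ whose integer factors have $j$ nonzero entries in total is at most $\exp(CL(r^d+n+j))$. By Hoeffding's inequality given $\Omega$, with probability at least $1-\exp(-n)$ all these pairs, for all $j$, satisfy
\[
|\langle\varepsilon,\Z'-\X^*\rangle_{\Omega_\cW}|\leq C\sqrt{L(r^d+n+j)}\,\|\Z'-\X^*\|_{\Omega_\cW}.
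\]
Now fix $\Z\in\mathfrak{F}_T$ with its $\cW$, and average this inequality over the rounding. We have $\E j\leq T$, and (\ref{Wbound}) gives $\E\|\widetilde\Z-\X^*\|_{\Omega_\cW}^2\leq\|\Delta\|_\Omega^2+CLT$. The Cauchy-Schwarz inequality then bounds $|\langle\varepsilon,\Delta\rangle_{\Omega_\cW}|$ by the right-hand side of (\ref{linear}). By (\ref{Wbound}) there are at most $CLT$ other observed entries, and $|\Delta_e|\leq1$. This proves (\ref{linear}).

\emph{Step 2.} Write $[U]_j=(\E|U|^j)^{1/j}$ for $j\geq1$. We use two standard inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT}. For independent processes $U_e$, and for $1$-Lipschitz functions $\phi_e$ with $\phi_e(0)=0$ and $t$ in a bounded set,
\begin{align*}
\Big[\sup\Big|\sum_e(U_e-\E U_e)\Big|\Big]_j&\leq2\Big[\sup\Big|\sum_e\varepsilon_eU_e\Big|\Big]_j,\\
\Big[\sup_t\Big|\sum_e\varepsilon_e\phi_e(t_e)\Big|\Big]_j&\leq2\Big[\sup_t\Big|\sum_e\varepsilon_et_e\Big|\Big]_j .
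\end{align*}
Fix $T$ and $u\geq1$. Take suprema over $\Z\in\mathfrak{F}_T$ with $m\|\Delta\|^2\leq u$, and let
\[
U=\sup|\langle\varepsilon,\Delta\rangle_\Omega|,\qquad V=\sup\|\Delta\|_\Omega^2,\qquad j=2(d+2)L .
\]
The two inequalities give $[V]_j\leq u+8[U]_j$. From (\ref{linear}) and the trivial bound $U\leq n^d$, we get $[U]_j\leq C\sqrt{LT[V]_j}+CLT$. Therefore $[U]_j\leq C(\sqrt{LTu}+LT)$.

Let $\Lambda_*=\max_{e\in\Omega}\Lambda(\Y_e)$, so that $[\Lambda_*]_j\leq CL$ by (\ref{noise}). Apply the first inequality to $G$, and then the second one conditionally on the data. This yields
\[
\big[\sup|G-\E G|\big]_{j/2}\leq4[\Lambda_*]_j[U]_j\leq CL(\sqrt{LTu}+LT).
\]
By Markov's inequality, the supremum is at most a constant times this bound with probability at least $1-n^{-d-2}$. Take a union bound over the $O(L^2)$ dyadic values of $T$ and $u$. Since $\E G(\Z)\leq-m\|\Delta\|^2/\gamma$, we obtain
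\[
G(\Z)\leq-\frac m\gamma\|\Delta\|^2+CL\sqrt{LT(m\|\Delta\|^2+1)}+CL^2T ,
\]
which implies the lemma. \qed

\medskip
Now we prove Theorem \ref{thm:upper}. With probability at least $1-n^{-d-1}$, we have $\Lambda_*\leq CL$ and $|\Omega|\leq2m$, and then $G(\Z)\leq CLm$ for all feasible $\Z$. Combining this with Lemmas \ref{lem:member} and \ref{lem:dev}, with probability at least $1-n^{-d}$ every feasible decomposition satisfies
\begin{equation}\label{master}
G(\Z)+\frac m{2\gamma}\|\Delta\|^2\leq CL^3\big(r^d+n+\min\{\sqrt{mn\Pi},\,rn,\,m\}\big).
\end{equation}
The true decomposition has penalty at most $\lambda ds$. Hence a minimizer satisfies $G(\X^\lambda)\geq\lambda\sum_i\|A_i\|_1-\lambda ds$, and the first bound follows from (\ref{master}). Moreover, by (\ref{amgm}),
\[
\min\{\sqrt{mn\Pi},rn,m\}\leq(mn\Pi)^{1/d}\min\{rn,m\}^{1-2/d}=\lambda_0n\Pi^{1/d}\leq\lambda_0\sum_i\|A_i\|_1 .
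\]
For $\lambda\geq CL^3\lambda_0$, the last term of (\ref{master}) is therefore absorbed by the penalty of the minimizer. Since $\lambda_0\geq1$ and $s\geq n$, the second bound follows. \qed

\section*{Appendix B. Proof of Theorem \ref{thm:lower}}

We first construct a tensor that is close to a constant, but whose good approximations all have a large penalty.

\begin{lemma}\label{lem:hard}
Let $r^2\leq n$, let $k\geq1$ be an integer, and suppose that
\[
0<b\leq L^{-(d+3)},\qquad k^dL^2/r\leq\theta\leq1/L .
\]
There exists $\X^*\in\mathfrak{L}(kn)$ with $\|\X^*-b\|^2\leq L^{2d+4}b^2\theta$ and the following property. If $\|\Z-\X^*\|^2\leq b^2\theta$, then every feasible decomposition of $\Z$ satisfies $\Pi\geq b(2k)^d$.
\end{lemma}

\noindent{\bf Proof.} \emph{Step 1: construction.} Let $q=k\lfloor r/k\rfloor\geq r/2$, $\nu=k/q$ and $\pi=\theta/k^d$. Split $[q]$ into $k$ equal groups. Each row of each $B_i\in\{0,1\}^{n\times q}$ has exactly one nonzero entry in each group, at a uniform position. The entries of $\cB\in\{0,1\}^{q\times\cdots\times q}$ are Bernoulli with mean $\pi$. All choices are independent. Put $\cS=\cB\times_1B_1\cdots\times_dB_d$. With probability tending to one, the following properties hold.
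\begin{itemize}
\item[(i)] Every fiber of $\cB$ has sum in $[q\pi/2,2q\pi]$, and every column of every $B_i$ has average in $[\nu/2,2\nu]$.
\item[(ii)] All entries of $\cS$ are at most $L$.
\item[(iii)] For every $i$ and every $T\subseteq[q]$, the numbers $t_x=\sum_{j\in T}(B_i)_{xj}$ satisfy $\sum_x(t_x-2\nu|T|-L)_+\leq2q$.
\end{itemize}
Property (i) follows from Chernoff's bound, since $q\pi\geq L^2/2$ and $n\nu\geq\sqrt n$. For (ii), each entry is binomial with mean $\theta\leq1$, so it is at least $j$ with probability at most $1/j!$. For (iii), we have $\E\exp(t_x)\leq\exp(2\nu|T|)$, and hence $\E\exp((t_x-2\nu|T|-L)_+)\leq1+1/n$. The rows are independent, so (iii) fails with probability at most $d2^q\exp(1-2q)$.

Fix such a realization. By (i), every slice of $\cS$ has average at most $2^d\theta$, and $\avg(\cS)\geq2^{-d-1}\theta$. With (ii), this gives $\|\cS\|^2\leq2^d\theta L$. Define
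\[
a=bL^{d+1},\qquad \X^*=b+a\cS=(bk^{-d}+a\cB)\times_1B_1\cdots\times_dB_d .
\]
After padding with zeros, $\X^*\in\mathfrak{L}(kn)$ and $\|\X^*-b\|^2\leq L^{2d+4}b^2\theta$.

\emph{Step 2: a column of $A_i$ can favor only a few columns of $B_i$.} Consider a feasible decomposition of $\Z$ with $\|\Delta\|^2\leq b^2\theta$. Let $\mu_{il}$ be the average of column $l$ of $A_i$, and let $C_1$ be a large constant. Call row $x$ good in mode $i$ if $(A_i)_{xl}\leq C_1r\mu_{il}$ for all $l$. By Markov's inequality, at most $n/C_1$ rows are not good. For $j\in[q]$, define
\[
y_{il}(j)=\frac1n\sum_{x\text{ good}}(A_i)_{xl}(B_i)_{xj},\qquad y^\flat_{il}=\min\{y_{il},2\nu\mu_{il}\},\qquad y^\sharp_{il}=y_{il}-y^\flat_{il}.
\]
Clearly $\sum_jy_{il}(j)\leq k\mu_{il}$. Applying (iii) to the support $T$ of $y_{il}^\sharp$ gives
\[
\sum_jy^\sharp_{il}(j)=\frac1n\sum_{x\text{ good}}(A_i)_{xl}t_x-2\nu\mu_{il}|T|\leq L\mu_{il}+\frac{2C_1rq}{n}\mu_{il}\leq2L\mu_{il}.
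\]
Thus $u_i=\sum_ly^\sharp_{il}$ has sum at most $2L\kappa_i$. Call coordinate $j$ good in mode $i$ if $u_i(j)\leq2C_1L\kappa_i/q$. At most $q/C_1$ coordinates are not good.

\emph{Step 3: a test tensor.} Let $\cB'$ be $\cB$ with zeros wherever some coordinate is not good. Let $B_i'$ be $B_i$ with zeros in the rows that are not good. Put $\cS'=\cB'\times_1B'_1\cdots\times_dB'_d$. By (i), these deletions lower the average of $\cS$ by at most $d(2^d+2^{d+1})\theta/C_1$. Choose $C_1$ so that $\avg(\cS')\geq2^{-d-2}\theta$. We have $0\leq\cS'\leq\cS$, and $\X^*\geq a$ on the support of $\cS$. Hence
\begin{equation}\label{testlow}
\avg(\Z\circ\cS')\geq a\avg(\cS')-\|\Delta\|\,\|\cS\|\geq2^{-d-3}a\theta .
\end{equation}
On the other hand,
\[
\avg(\Z\circ\cS')=\sum_{l\in[r]^d}\cC_l\sum_{j\in[q]^d}\cB'_j\prod_{i=1}^dy_{il_i}(j_i).
\]
Bound the product by $\prod_iy^\sharp_{il_i}(j_i)$ plus $d$ terms, in each of which one factor $y$ is replaced by $y^\flat$. For such a term, sum first along the fiber in the replaced mode. The sum over $j$ is then at most
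\[
2\nu\cdot2q\pi\cdot k^{d-1}\prod_i\mu_{il_i}=4\theta\prod_i\mu_{il_i}.
\]
Also $\sum_l\cC_l\prod_i\mu_{il_i}=\avg(\Z)\leq2b+2^da\theta\leq Ca/L$. So these $d$ terms contribute at most $Ca\theta/L$. Since $\cC_l\leq1$, the remaining term contributes at most
\[
\sum_j\cB'_j\prod_iu_i(j_i)\leq2q^d\pi\prod_i\frac{2C_1L\kappa_i}{q}\leq\frac{CL^d\theta\,\Pi}{k^d}.
\]
Comparison with (\ref{testlow}) gives $\Pi\geq cak^d/L^d=cLbk^d\geq b(2k)^d$. \qed

\medskip
The next lemma turns a large error on the observed entries into a large error on all entries. Its proof uses PAC-Bayesian smoothing with Gaussian perturbations, as in \cite{Oliveira}.

\begin{lemma}\label{lem:pac}
Let $2r\leq n$ and fix $\tau\geq1$. With probability at least $1-1/n$, every tensor $\Delta$ with entries in $[-1,1]$ and Tucker rank at most $2r$ in each mode satisfies
\[
\|\Delta\|_\Omega^2\leq C\big(\tau^{2d}(m\|\Delta\|^2+1)+rn/\tau^2+r^dL\big).
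\]
\end{lemma}

\noindent{\bf Proof.} Write $\Delta=\cK\times_1U_1\cdots\times_dU_d$ with $U_i\in\mathbb{R}^{n\times2r}$ and $U_i^TU_i=nI$. Then $\|\cK\|_F=\|\Delta\|\leq1$. Replace $\cK$ by the nearest point $\cK'$ of a fixed $n^{-d}$-net of the unit ball, of size at most $\exp(Cr^dL)$. The resulting tensor $\Delta'$ has $\|\Delta-\Delta'\|_F\leq1$.

Let $\widetilde\Delta$ have core $\cK'$ and factors $U_i+\tau\Xi_i$, where the $\Xi_i$ have independent standard Gaussian entries. Then $\E\|\widetilde\Delta\|^2=(1+\tau^2)^d\|\cK'\|_F^2$. The average of $\widetilde\Delta_e$ over the $2^d$ sign changes $\Xi_i\mapsto\pm\Xi_i$ equals $\Delta'_e$. So $|\widetilde\Delta_e|\geq|\Delta'_e|$ with probability at least $2^{-d}$. With $f_e=\min\{1,\widetilde\Delta_e^2\}$, this gives
\[
\|\Delta\|_\Omega^2\leq2+2^{d+1}\,\E_\Xi\sum_{e\in\Omega}f_e .
\]
Regard $\Phi=\sum_{e\in\Omega}f_e-2p\sum_ef_e$ as a function of the core and the factors. Let $\mathbb{Q}$ be the law of $(\tau\Xi_1,\ldots,\tau\Xi_d)$. By (\ref{chernoff}) and Markov's inequality, with probability at least $1-1/n$ we have $\log\E_{\mathbb{Q}}\exp(\Phi)\leq Cr^dL$ for all cores in the net. The law $\mathbb{P}$ of the perturbed factors has $K(\mathbb{P}\|\mathbb{Q})=drn/\tau^2$. The inequality $\E_{\mathbb{P}}\Phi\leq K(\mathbb{P}\|\mathbb{Q})+\log\E_{\mathbb{Q}}\exp(\Phi)$ now yields
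\[
\E_\Xi\sum_{e\in\Omega}f_e\leq2m(1+\tau^2)^d\|\cK'\|_F^2+drn/\tau^2+Cr^dL .
\]
Since $\|\cK'\|_F\leq\|\Delta\|+n^{-d}$, the lemma follows. \qed

\medskip
Now we prove Theorem \ref{thm:lower}. Let $\xi$ be the noise, so that $G(\Z)=\langle\xi,\Delta\rangle_\Omega-\frac12\|\Delta\|_\Omega^2$. Each event used below has probability $1-O(1/n)$ and does not depend on $\lambda$.

\emph{Step 1: parameters.} Let $M=L^{2d+5}$ and $b_0=L^{-(d+3)}$. Let $J$ be the smallest power of two with $J\geq\max\{L^d,\ r^2/(M^2b_0^2N)\}$. Put
\[
b=\frac{r}{M\sqrt{JN}},\qquad k=\big\lfloor\min\{\kappa,J^{1/d}/L\}\big\rfloor,\qquad t_0=\frac{J^{1/d}}{k},\qquad\theta=\frac{J}{rt_0}.
\]
Then $b\leq b_0$, $k\geq1$ and $t_0\geq L$. Since $N\geq r\geq L^C$, we have $J\leq r/L^3$, and so $\theta\leq1/L$. Also $r\theta/k^d=t_0^{d-1}\geq L^2$. Let $\X^*$ be given by Lemma \ref{lem:hard}. Since $t_0\leq C\max\{L,(r^2/N)^{1/d}/\kappa\}$, formula (\ref{forms}) gives
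\begin{equation}\label{floor}
b^2\theta=\frac{r}{M^2Nt_0}\geq\frac{c\Psi}{LM^2}.
\end{equation}

\emph{Step 2: two competitors.} The constant tensor $\Z_0=b$ has a feasible decomposition with all $\kappa_i=b^{1/d}$. A Gaussian tail bound and (\ref{chernoff}) give
\begin{equation}\label{G0}
-G(\Z_0)\leq\|\X^*-b\|_\Omega^2+L\leq2mL^{2d+4}b^2\theta+2L=\frac{2rn}{LMt_0}+2L .
\end{equation}

The second competitor fits the noise. Let $h$ be the largest power of two with $Q:=h^{d-1}\leq r/L^2$. Then $Q\geq cr/L^2\geq J$. Split $[n]$ into $h$ nearly equal intervals in each of the modes $2,\ldots,d$. This splits every mode-$1$ slice into $Q$ cells. Since $N/Q\geq L^2$, every cell of every slice contains between $cN/Q$ and $CN/Q$ observations.

Split the $Q$ cells into $J$ equal groups, and place a Hadamard matrix of order $Q/J$ on each group. The rows of these matrices give orthogonal functions $\psi_1,\ldots,\psi_Q$ on the cells, each equal to $\pm1$ on one group and zero elsewhere. Write $\psi_l(e)$ for the value on the cell of $e$. Let $\sigma_{xl}\in\{\pm1\}$ be the sign of
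\[
\zeta_{xl}=\sum_{e\in\Omega,\ e_1=x}(\Y_e-b)\psi_l(e),
\]
and define
\[
\cV_e=\frac{bJ}{Q}\sum_{l=1}^Q\sigma_{e_1l}\psi_l(e),\qquad\Z_1=b+\cV .
\]
The entries of $\Z_1$ lie in $[0,2b]$.

Put $\kappa'=(2bJ)^{1/d}$ and $g=\lceil\kappa'\rceil$. We give a decomposition of $\Z_1$ in which all row sums equal $\kappa'$. The first factor has $2Q$ columns $(l,\pm)$. Its row $x$ equals $\kappa'/Q$ in the columns $(l,\sigma_{xl})$ and zero elsewhere. Each other factor consists of $g$ copies of each interval indicator, multiplied by $\kappa'/g$. The core entry for $(l,\pm)$ and any copies of the intervals of a cell is the value of $(|\psi_l|\pm\psi_l)/2$ on that cell. This decomposition is feasible, because $2Q\leq r$, $\kappa'\leq r^{1/3}\leq Q$ and $gh\leq2r^{1/3}r^{1/2}\leq r$.

By orthogonality and the cell counts, every choice of signs satisfies
\[
\|\cV\|_\Omega^2\leq\frac{Cmb^2J}{Q}\leq\frac{CL^2rn}{M^2}.
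\]
Given $\Omega$, each $\zeta_{xl}$ is Gaussian with variance at least $cN/J$. Hence $\langle\Y-b,\cV\rangle_\Omega=(bJ/Q)\sum_{x,l}|\zeta_{xl}|$ has conditional mean at least $cnb\sqrt{JN}=crn/M$. It is the maximum over all signs of affine functions of $\xi$, so the last display bounds its Lipschitz constant by $\sqrt{rn}$. Gaussian concentration gives
\begin{equation}\label{G1}
G(\Z_1)-G(\Z_0)=\langle\Y-b,\cV\rangle_\Omega-\tfrac12\|\cV\|_\Omega^2\geq\frac{crn}{M}.
\end{equation}

\emph{Step 3: a minimizer close to $\X^*$ must fit the noise.} Fix any $\lambda\geq0$ and any minimizer, with tensor $\Z$ and penalty $P=\lambda\sum_i\|A_i\|_1$. If $\|\Delta\|^2>b^2\theta$, we are done by (\ref{floor}). Otherwise Lemma \ref{lem:hard} gives $\Pi\geq b(2k)^d$, so that
\[
t:=(2bJ/\Pi)^{1/d}\leq t_0 .
\]
By (\ref{amgm}), the penalties of $\Z_0$ and $\Z_1$ are at most $P/2$ and $tP$, respectively. Optimality gives $G(\Z)-G(\Z_0)\geq P/2$ and $G(\Z_1)\leq G(\Z)+tP$. Eliminating $P$, we obtain
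\begin{equation}\label{compare}
G(\Z_1)-G(\Z_0)\leq(1+2t)\big(G(\Z)-G(\Z_0)\big).
\end{equation}
Put $z=G(\Z)/(rn)$. By (\ref{G0}), (\ref{G1}) and (\ref{compare}),
\begin{equation}\label{zineq}
(1+2t)z\geq c/M .
\end{equation}

We claim that $z\geq L^{-C_2}$ for a constant $C_2$. If $J\leq2L^d$, then $t\leq2L$ and the claim is immediate. Otherwise $J\leq2r^2/(M^2b_0^2N)$. It follows that $\Pi\geq b\geq b_0/2$ and $mnJ\leq2(rn)^2$. Since $r^d\leq n$, inequality (\ref{master}) gives $G(\Z)\leq L^C\sqrt{mn\Pi}$. Therefore
\[
t^d\leq\frac J\Pi\leq\frac{L^{C}mnJ}{G(\Z)^2}\leq\frac{L^C}{z^2}.
\]
Now (\ref{zineq}) implies $z+L^Cz^{1-2/d}\geq c/M$, and the claim follows because $d\geq3$.

\emph{Step 4: from the likelihood to the error.} The feasible tensors have an $n^{-d}$-net in Frobenius norm of size at most $\exp(CrnL)$. A Gaussian union bound over this net, together with $\|\xi\|_\Omega\leq n^d$, shows that
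\[
G(\Z)\leq\langle\xi,\Delta\rangle_\Omega\leq C\sqrt{rnL}\,(\|\Delta\|_\Omega+1)
\]
for all feasible $\Z$. Hence the minimizer has $\|\Delta\|_\Omega^2\geq rn/L^{C_3}$, where $C_3=2C_2+2$. Apply Lemma \ref{lem:pac} with $\tau^2=L^{C_3+1}$. If $r\geq L^{C_3+2}$, then both $rn/\tau^2$ and $r^dL$ are at most $rn/L^{C_3+1}$. We conclude that $\|\Delta\|^2\geq rn/(mL^C)\geq\Psi/L^C$. \qed

\section*{Appendix C. Proof of Theorem \ref{thm:sample}}

Let $k=\lfloor\kappa\rfloor$, $b=L^{-(d+3)}$ and $\theta=1/L$. Since $m\geq n$, the assumptions imply $\kappa^d\geq L^{d+5}$ and hence $r\geq k^dL^3$. Let $\X^*$ be given by Lemma \ref{lem:hard}. By that lemma and (\ref{amgm}), every feasible decomposition with error at most $b^2\theta=L^{-(2d+7)}$ satisfies
\begin{equation}\label{costly}
\sum_i\|A_i\|_1\geq2dnkb^{1/d}.
\end{equation}
It suffices to find a feasible decomposition that has the largest possible likelihood and a strictly smaller sum of $\ell_1$ norms.

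Let $D$ be the largest number of observations in a slice of any mode. By (\ref{chernoff}), with probability at least $1-1/n$ we have $D\leq2N+3L\leq bk^d$. Put $\rho=D^2+1$. We choose maps $\chi_i:[n]\to\mathbb{Z}/\rho\mathbb{Z}$, $2\leq i\leq d$, such that the color $\chi(e)=\sum_{i\geq2}\chi_i(e_i)$ takes distinct values on the observed entries of each mode-$1$ slice.

To see that this is possible, note that each pair of such entries imposes one constraint. After equal terms are cancelled, the constraint involves at least one unknown $\chi_i(x)$, and all its coefficients are $\pm1$. Each unknown occurs in at most $D^2$ constraints. Assign the unknowns one at a time, and enforce each constraint when its last unknown is assigned. Each constraint then forbids one value, so some value is always available.

For $e\in\Omega$, let $v_e\in[0,1]$ maximize $p_{v}(\Y_e)$ over $v$. Put $(A_1)_{e_1\chi(e)}=v_e$, and let the other entries of $A_1$ be zero. For $i\geq2$, let $(A_i)_{xl}$ be the indicator of $\chi_i(x)=l$. Let $\cC_l$ be the indicator of $l_1=l_2+\cdots+l_d$. The resulting tensor has entries $(A_1)_{e_1\chi(e)}\in[0,1]$, and it equals $v_e$ on $\Omega$.

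Finally let $g=\lceil kb^{1/d}\rceil<2kb^{1/d}$. As in Remark \ref{rem:dup}, take $g$ copies of each column of $A_2,\ldots,A_d$ and divide $A_1$ by $g^{d-1}$. The decomposition is feasible because $g\rho\leq\kappa^{2d+1}\leq r$. All its row sums are at most $g$, since $D\leq g^d$. Thus $\sum_i\|A_i\|_1\leq dng$, which is smaller than the bound in (\ref{costly}). \qed

\section*{Appendix D. Proof of Theorem \ref{thm:norm}}

Start from a decomposition of $\X^*$ with $\|A_i\|_0\leq s$. Divide each nonzero column by its largest entry, and multiply the corresponding slice of the core by that number. Replace each zero column by a coordinate vector, and set its slice of the core to zero. The result lies in $\mathfrak{D}^\circ$ and has at most $s+r\leq2s$ nonzero entries per factor. Hence a minimizer of (\ref{modeln}) satisfies
\[
G(\widehat\X)\geq\lambda\sum_{i,x,l}\varphi\big((A_i)_{xl}\big)-2\lambda ds\,\varphi(1).
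\]
By Lemmas \ref{lem:member} and \ref{lem:dev},
\[
G(\widehat\X)+\frac m{2\gamma}\|\widehat\X-\X^*\|^2\leq C'L^3\Big(r^d+n+m\delta+\sum_{i,x,l}\varphi\big((A_i)_{xl}\big)\Big)
\]
for a constant $C'$. Take $\lambda=C'L^3$, subtract the two inequalities, and use $n\leq\varphi(1)s$. \qed

\section*{Appendix E. Proof of Theorem \ref{thm:normlow}}

We follow Appendix B with the same $\X^*$. Lemmas \ref{lem:hard} and \ref{lem:pac} still apply because $\mathfrak{D}^\circ\subseteq\mathfrak{D}$, so only the two competitors must be changed. Here $k=1$, $\Psi=rn/m$, $J\leq2L^d$ and $t_0\leq2L$. Moreover $2bJ\leq1$, and $N\leq n/L^C$ gives $b\geq n^{-1/2}$.

In the decompositions of $\Z_0$ and $\Z_1$, overwrite the first $r$ rows of every factor by the identity matrix. All row sums and core entries remain at most one, so the new decompositions lie in $\mathfrak{D}^\circ$. Each penalty grows by at most $\lambda dr$, and $r=o(nb^{1/d})$. In Step 3, the two penalties are therefore at most $2P/3$ and $2tP$. Thus (\ref{compare}) holds with $1+6t$ in place of $1+2t$.

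With probability $1-O(1/n)$, the overwritten slices contain at most $2drN$ observations and all $|\xi_e|$ are at most $L$. So $G(\Z_0)$ and $G(\Z_1)$ change by $O(LrN)$, which is $o(rn/(LM))$ when $C$ is large enough. As before, a minimizer with error at most $b^2\theta$ has $G(\Z)\geq crn/(LM)$. Inequality (\ref{floor}) and Step 4 complete the proof. \qed

\end{document}
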